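\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Add}{\textup{\texttt{add}}}
\newcommand{\Det}{\textup{\texttt{detect}}}
\newcommand{\True}{\textup{\texttt{True}}}
\newcommand{\False}{\textup{\texttt{False}}}
\newcommand{\ZM}{\textup{\textsc{Zonemark}}}
\newcommand{\flex}{\operatorname{flex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\overline{\Phi}}

\title{Text Watermarks That Are Harder to Erase Than to Add:\\ A Square-Root Law under Detector Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose \ZM, a watermark for finished texts that takes far more edits to erase than to add, even when anyone may call its detector and its embedder. A watermark added with $\eps$ edits can be erased with $\eps$ edits by a user who knows the distribution of watermarked texts, and this has been taken as a reason to prefer simple watermarks. We show that the conclusion changes when that knowledge must be acquired through queries. \ZM\ changes at most $\eps$ of $n$ tokens and almost exactly preserves the text distribution. A user who makes $Q$ adaptive calls needs $\sqrt{n\eps}$ insertions, deletions and substitutions to erase it, up to factors polylogarithmic in $n$, $Q$ and the vocabulary size. In particular, a polylogarithmic number of edits can force nearly $\sqrt n$. The guarantee uses no cryptographic assumption. It allows arbitrary dependence among tokens, provided that a constant fraction of them can be substituted and follow a new context of logarithmic length. The scheme is stateless, and its running time is polynomial in the text length and in the query bound, which is fixed in advance. We also prove that the trade-off is optimal up to logarithmic factors: on independent, identically distributed tokens, one polynomial-time eraser removes every watermark with $O(\sqrt{n\eps\log n})$ edits.
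\end{abstract}

\section{Introduction}

A watermark helps a teacher or an editor only if they can run its detector. But a detector that is open to them is also open to someone who wants to erase the watermark. That user can modify the text, watch the verdict change, and learn which tokens matter. Such attacks have been known since \citet{cox1997}, and they are a standard reason for keeping the detectors of large language model (LLM) watermarks private \citep{pang2024,milis2026}.

The problem is sharpest for \emph{post-hoc} watermarks, which make a few edits to a finished text and can therefore be added on the user's side. \citet{sato2023} proposed such a watermark, \textsc{Easymark}, and justified its simplicity by an impossibility theorem. Suppose that the watermarked text is within distance $\eps$ of the original. If there are no false positives, moving to the nearest text that the model can generate erases the watermark. If there are false positives, their Theorem B.1 still erases it at expected distance $\eps$, with an eraser that depends on the distribution of watermarked texts. They consider this dependence reasonable because a user can estimate the distribution from samples. On this view, erasing costs no more than adding, and an elaborate design gains nothing.

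We ask whether this is so. We give the user more than samples: adaptive access to both the detector and the embedder, complete knowledge of the language model, and unlimited computation. Only the number of calls is bounded.

Existing defenses with proofs against detector queries do not settle the question. They generate the output from a codeword, and the detector recovers the issued object and measures the distance to it \citep{alrabiah2025,lee2026}. Recovery from $D$ errors needs the issued texts to be about $D$ apart. A post-hoc scheme cannot arrange this for $D\gg\eps$, because it needs an output within distance $\eps$ of every input.

We propose \ZM, whose detector never recovers the issued text. The key defines many small \emph{zones} in the space of texts, and each zone has its own short secret \emph{pass}. The embedder writes the passes of the zones in which the text happens to lie. The detector counts the zones that contain the text but whose passes are missing. Once its pass is written, a zone becomes almost invisible: nearby queries still carry the pass, and distant queries have left the zone. The user can explore the decision boundary, but what the user finds there belongs to other zones.

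Our contributions are the following.
\begin{itemize}
\item We prove that \ZM, with $\eps$ edits, withstands $\widetilde\Omega(\sqrt{n\eps})$ edits by any user with a prescribed polynomial number of calls (Theorem~\ref{thm:main}). To our knowledge, no earlier stateless post-hoc watermark is proved to withstand such a user at a radius much larger than its own edit budget.
\item We prove that \ZM\ raises the probability of any text by a factor of at most $1+1/n$, and we bound the false positive probability of every fixed text (Propositions~\ref{prop:quality} and~\ref{prop:fp}).
\item We prove a matching impossibility theorem (Theorem~\ref{thm:erase}). For i.i.d.\ tokens, the best achievable cost of erasure is thus the geometric mean of the text length and the edit budget, up to logarithmic factors.
\end{itemize}

\section{Problem Setting}

A text is a nonempty string over a vocabulary $\Sigma$ of size $q\ge2$, and $d$ is the edit distance. The original text $X$ has distribution $p$ on $\Sigma^n$, where $n\ge2$. Any prompt is absorbed into $p$. Logarithms are natural.

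A \emph{scheme} consists of a random key $k$, independent of $X$, and two stateless, possibly randomized functions $\Add_k$ and $\Det_k$. It has \emph{budget} $\eps$ if $d(x,\Add_k(x))\le\eps$ always holds. We write $Y=\Add_k(X)$. A text is \emph{flagged} if the detector returns $\True$, and the \emph{false positive rate} is $\Pr[\Det_k(X)=\True]$.

A \emph{$Q$-query eraser} knows $p$ and the scheme and has unlimited computation. It receives $Y$, makes at most $Q$ adaptive calls to $\Add_k$ and $\Det_k$ on texts of its choice, and outputs a text $Z$. It \emph{wins at radius $D$} if $d(Y,Z)\le D$ and $\Det_k(Z)=\False$.

Some assumption on $p$ is needed. For example, if the possible originals are more than $2\eps$ apart, then $Y$ determines $X$. We assume that many tokens could have been different. Fix an integer $h\ge1$. The \emph{context} of a position is the string of the $h$ preceding tokens, padded at the start of the text with a symbol outside $\Sigma$. A position is \emph{fresh} if no earlier position has the same context. A \emph{substitution rule} is a family of Markov kernels $K_1,\dots,K_n$ on $\Sigma^n$ such that $K_i$ changes only token $i$ and
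\begin{align}
p(x)K_i(x,x')=p(x')K_i(x',x). \label{eq:rev}
\end{align}
Examples are resampling token $i$ given all the others, and a Metropolis step among synonyms. The rule may be extended to other lengths in any way that does not use the key. Define
\begin{align}
\flex(x)=\frac1n\sum_{i\text{ fresh in }x}\bigl(1-K_i(x,x)\bigr).
\end{align}
We call $x\in\Sigma^n$ \emph{flexible} if $\flex(x)\ge\beta$. We call $p$ \emph{$(h,\beta,\xi)$-editable} if it comes with a substitution rule under which $X$ is flexible with probability at least $1-\xi$. No independence or mixing is assumed.

\textbf{Example.} Let the tokens be i.i.d.\ with largest probability $\nu_{\max}<1$, and let $K_i$ resample token $i$. Two given positions share a context with probability at most $\nu_{\max}^h$, because each token of the later context must equal an earlier token. Hence $p$ is $(h,1-\nu_{\max},n^{-2})$-editable for $h=\lceil4\log n/\log(1/\nu_{\max})\rceil$.

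\section{Proposed Method}

\subsection{Zones and Passes (Zonemark)}\label{sec:method}

Let $F(z)$ be the set of pairs (context, token) at the fresh positions of $z$, and let $\mathcal C(z)$ be the set of their contexts. The key has $N$ independent parts $k_1,\dots,k_N$. Each part consists of a zone and an independent pass.

\textbf{Zones.} Part $a$ has an independent standard Gaussian weight $w_a(f)$ for each possible pair $f$. Put
\begin{align}
H_a(z)=\frac{1}{\sqrt{|F(z)|}}\sum_{f\in F(z)}w_a(f).
\end{align}
Zone $a$ is the set of texts with $H_a(z)\ge t$. A fixed text will lie in about $\mu$ zones.

\textbf{Passes.} A \emph{probe} $\omega=(\pi,\chi)$ is a uniformly random ordering $\pi$ of all contexts, together with an independent uniformly random coloring $\chi$ of $\Sigma$ in red and green. In a text $z$, the probe \emph{reads} the fresh position whose context comes first in $\pi$, and the pair at that position. It is \emph{green in $z$} if the token it reads is green. Pass $a$ consists of $m$ independent probes. Let $S_a(z)$ be the fraction of them that are green in $z$. The text \emph{carries} the pass if $S_a(z)\ge\frac12+b$.

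A zone is \emph{violated} by $z$ if it contains $z$ and $z$ does not carry its pass. The embedder works with a margin $g$. We say that $z$ \emph{exposes} the zones in
\begin{align}
U(z)=\bigl\{a: H_a(z)\ge t-g,\ S_a(z)<\tfrac12+b\bigr\}.
\end{align}
Algorithms~\ref{alg:add} and~\ref{alg:detect} define \ZM. The detector uses neither the language model nor the prompt. Note that both answers on input $z$ depend on the key only through $U(z)$ and the parts $k_a$ with $a\in U(z)$.

\begin{algorithm}[tb]
\DontPrintSemicolon
\caption{$\Add_k$}\label{alg:add}
\KwInput{A text $x$.}
$I\gets U(x)$ if $|U(x)|\le M$, and $I\gets\emptyset$ otherwise\;
$y\gets x$\;
\For{\textup{each $a\in I$ and each probe $(\pi,\chi)$ of pass $a$, in index order}}{
 $i\gets$ the position that the probe reads in $y$\;
 draw $y'$ from $K_i(y,\cdot)$\;
 \If{\textup{the probe reads position $i$ in $y'$, $\chi(y_i)$ is red, and $\chi(y'_i)$ is green}}{$y\gets y'$\;}
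}
\Return{$y$}
\end{algorithm}

\begin{algorithm}[tb]
\DontPrintSemicolon
\caption{$\Det_k$}\label{alg:detect}
\KwInput{A text $z$.}
$v\gets\#\{a: H_a(z)\ge t,\ S_a(z)<\frac12+b\}$\;
\Return{$\True$ \textup{if $v\le\mu/2$, and} $\False$ \textup{otherwise}}
\end{algorithm}

\textbf{Parameters.} Let $\lambda=\log(nqQ)$, where $Q\ge1$, and let $\tail$ be the upper tail of the standard Gaussian. We use the constants
\begin{align}
b=\beta/32,\qquad \Lambda=20000,\qquad \alpha=e^{-(\Lambda+1)/b},\qquad \gamma=\alpha/(64\Lambda),
\end{align}
which we have not optimized, and set
\begin{align}
m=\Bigl\lceil\frac{10^5\lambda}{b^2}\Bigr\rceil,\quad t=\sqrt{\frac{m}{2\gamma}},\quad g=\frac1t,\quad \mu=\Bigl\lfloor\frac{\eps}{1000m}\Bigr\rfloor,\quad M=1000\mu,\quad N=\Bigl\lceil\frac{\mu}{\tail(t)}\Bigr\rceil .
\end{align}
We assume $2000m\le\eps\le n$. The embedder substitutes at most $mM\le\eps$ tokens, so the scheme has budget $\eps$. For a fixed text $z$, the variables $H_a(z)\sim\mathcal N(0,1)$ and $mS_a(z)\sim\mathrm{Bin}(m,\frac12)$ are independent. The probability $\vartheta$ that $z$ carries a given pass therefore does not depend on $z$, and
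\begin{align}
\vartheta\le e^{-2b^2m}\le n^{-10^5}. \label{eq:theta}
\end{align}

\subsection{Quality and False Positives}

We call one iteration of the loop in Algorithm~\ref{alg:add} a \emph{step}. Let $P_\omega$ be its Markov kernel on $\Sigma^n$ when the probe is $\omega$.

\begin{lemma}\label{lem:step}
\textup{(a)} For every probe $\omega$ and every $y'$, we have $\sum_yp(y)P_\omega(y,y')\le2p(y')$.
\textup{(b)} The average kernel $\bar P=\mathbb E_\omega P_\omega$ preserves $p$.
\textup{(c)} After a step from a fixed flexible text with a random probe, that probe is green with probability at least $\frac12+4b$.
\end{lemma}

\begin{proof}
A step that ends at $y'$ either started there or changed the position $i$ that $\omega$ reads in $y'$. The sum in (a) is thus at most $p(y')+\sum_yp(y)K_i(y,y')=2p(y')$.

Let $y\ne y'$ differ only at position $i$. The context of $i$, and whether $i$ is fresh, are the same in both texts. If $i$ is fresh, the probe reads it in both exactly when its context is the first of $\mathcal C(y)\cup\mathcal C(y')$. Hence
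\begin{align}
\bar P(y,y')=\frac{\mathbf 1[i\text{ is fresh}]\,K_i(y,y')}{4\,|\mathcal C(y)\cup\mathcal C(y')|}.
\end{align}
By Eq.~\ref{eq:rev}, $\bar P$ is reversible with respect to $p$, which gives (b). The denominator is at most $8n$, so a step from $y$ changes the text with probability at least $\flex(y)/8$. The probe starts green with probability $\frac12$, and every change turns it from red to green. Since $\beta/8=4b$, (c) follows.
\end{proof}

\begin{proposition}\label{prop:quality}
For every $y$, we have $\Pr[Y=y]\le(1+1/n)\,p(y)$, where the probability includes the key. In particular, $\mathbb E[\mathcal L(Y)]\le(1+1/n)\,\mathbb E[\mathcal L(X)]$ for every nonnegative loss $\mathcal L$.
\end{proposition}

\begin{proof}
Define the \emph{free run} as follows: choose $X$ and $I$ as usual, but run the loop with newly drawn probes. The distribution of $U(x)$ does not depend on $x$, so $I$ is independent of $X$. By Lemma~\ref{lem:step}(b), given $I$, every text in the free run has distribution $p$.

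In the real run, given $X$ and $U(X)$, the passes indexed by $I$ are independent, and each is conditioned on an event of probability $1-\vartheta$. So for every event $\mathcal E$ determined by $I$, the probes used and the texts visited,
\begin{align}
\Pr\nolimits_{\rm real}[\mathcal E]\le(1-\vartheta)^{-M}\Pr\nolimits_{\rm free}[\mathcal E]\le(1+1/n)\Pr\nolimits_{\rm free}[\mathcal E], \label{eq:free}
\end{align}
where we used $M\vartheta\le1/(2n)$. Take $\mathcal E=\{Y=y\}$.
\end{proof}

\begin{proposition}\label{prop:fp}
Every fixed text is flagged with probability at most $e^{-\mu/24}$.
\end{proposition}

\begin{proof}
The number of violated zones is binomial with mean $N\tail(t)(1-\vartheta)\ge3\mu/4$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $\exp(-\frac12\cdot\frac19\cdot\frac{3\mu}4)$.
\end{proof}

\subsection{Robustness Theorem}

\begin{theorem}[Robustness Theorem, Informal]
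\ZM\ is added with $\eps$ edits, but a user who can call both of its functions a prescribed polynomial number of times needs about $\sqrt{n\eps}$ edits to erase it.
\end{theorem}

\begin{theorem}[Robustness Theorem, Formal]\label{thm:main}
For every $\beta\in(0,1]$ there are constants $c,C>0$ with the following property. Let $p$ be $(h,\beta,\xi)$-editable, let $Q\ge1$ and $\lambda=\log(nqQ)$, and suppose that $C\lambda\le\eps\le c^2n/(h\lambda^3)$. Then \ZM\ has budget $\eps$, uses $N\le(nqQ)^C$ zones, and flags each fixed text with probability at most $e^{-c\eps/\lambda}$. Every $Q$-query eraser wins at radius
\begin{align}
D=c\sqrt{\frac{n\eps}{h\lambda^3}}
\end{align}
with probability at most $6e^{-c\eps/\lambda}+3\eps\xi$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The eraser that outputs $Y$ shows that the same bound holds for the false negative rate. For the i.i.d.\ example with polynomial $Q$, a budget of $O(\log^2n)$ gives $D=\Omega(\sqrt n/\log n)$ with polynomially small error probabilities.

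The proof closes two routes. First, the eraser may move the text into new zones. Entering one takes about $\sqrt n$ edits, and entering $\Omega(\mu)$ at once takes about $\sqrt{n\mu}$, even with the key. Second, the eraser may destroy the written passes. This takes only $\eps$ edits, but it must first find them. We show that it cannot expose more than a small fraction of the zones whose passes were written. The difficulty is that $Y$ depends on the key in a complicated way when $p$ is arbitrary. We compare the real experiment with one in which $Y$ is independent of the key. The comparison costs a factor $e^{mM}$, and in the independent experiment the probability of exposing many of these zones is at most $e^{-2mM}$.

\subsection{Limitation}

The result is asymptotic. The constants, including the exponent $C$, are far too large for practical use, and we report no experiments. Robustness is measured in edit distance, so a complete paraphrase is outside the guarantee. Unlike \textsc{Easymark}, the embedder needs a substitution rule for $p$. Proposition~\ref{prop:quality} concerns one text averaged over the key, as in \citet{kuditipudi2024}. We make no claim about forgery.

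The query bound must also be fixed in advance. A call on $z$ takes $\mathrm{poly}(N,m,h,|z|)$ table lookups, substitution draws and operations on real numbers. The key has $O(Nm(q+1)^{h+1})$ entries, which is polynomial in $nqQ$ when $q^h$ is. Growth of the key with $Q$ cannot be avoided against erasers with unlimited computation, as a standard information argument shows.

\begin{proposition}\label{prop:key}
Consider any $p$ and any scheme with budget $\eps$, false positive rate $\delta$, and key entropy $\mathsf H$. Some $Q$-query eraser satisfies $d(Y,Z)\le\eps$ almost surely and $\Pr[\Det_k(Z)=\True]\le\delta+\sqrt{\mathsf H/(2Q)}$.
\end{proposition}

\begin{proof}
The eraser calls $\Add_k$ on independent samples of $p$ and obtains pairs $(X_j,Y_j)$. By the chain rule, there is $j<Q$ such that, given the first $j$ pairs, the next pair has mutual information at most $\mathsf H/Q$ with $k$. Let $\Pi$ be the distribution of that pair given the first $j$, and let $\Pi_k$ be its distribution given $k$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\Pi_k,\Pi)\le\sqrt{\mathsf H/(2Q)}$.

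The eraser draws $Z$ as the first coordinate of $\Pi$, conditioned on the second being $Y$. Almost surely $\Pi_k\ll\Pi$, and $\Pi$ is supported on pairs within distance $\eps$, so $d(Y,Z)\le\eps$. The first marginal of $\Pi$ is $p$. Given $k$ and the $j$ pairs, the distribution of $Z$ is therefore within $\mathrm{TV}(\Pi_k,\Pi)$ of $p$.
\end{proof}

\subsection{Impossibility Theorem}

No scheme can improve on Theorem~\ref{thm:main} by more than logarithmic factors.

\begin{theorem}[Impossibility Theorem, Informal]
On i.i.d.\ tokens, one efficient eraser with detector access removes every watermark of budget $\eps$ with about $\sqrt{n\eps}$ edits.
\end{theorem}

\begin{theorem}[Impossibility Theorem, Formal]\label{thm:erase}
Let $p=\nu^{\otimes n}$ with $\nu_{\min}=\min_\sigma\nu(\sigma)>0$. Let $1\le\eps\le n/2$ and $0<\eta<1$, and put
\begin{align}
\Gamma=2\eps\log(6nq/\nu_{\min})+\log(4/\eta).
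\end{align}
There is an eraser that depends only on $(\nu,n,\eps,\eta)$, runs in time $\mathrm{poly}(n,q,1/\eta)$, and makes $O(n^3q\eta^{-2}\log(nq/\eta))$ calls, all to the detector, such that for every scheme with budget $\eps$ and false positive rate $\delta$,
\begin{align}
d(Y,Z)\le\eps+\frac{8\sqrt{2n\Gamma}}{\eta}\qquad\text{and}\qquad\Pr[\Det_k(Z)=\True]\le\delta+\eta .
\end{align}
\end{theorem}

We prove the theorem in Appendix~\ref{app:erase}. The eraser is the tampering algorithm of \citet{mahloujifar2019}, which was designed for inputs drawn from $p$. We add a change of measure that makes it apply to watermarked inputs.

\textbf{Remark (Implications).} Fix $\nu$, and let $Q=n^A$ for a constant $A\ge4$. Let $D^*(\eps)$ be the largest radius for which some scheme of budget $\eps$ keeps both its false positive rate and the winning probability of every $Q$-query eraser below $1/4$. For large $n$ and $\log^2n\le\eps\le n/\log^5n$, Theorems~\ref{thm:main} and~\ref{thm:erase} give
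\begin{align}
\Omega\Bigl(\frac{\sqrt{n\eps}}{\log^2n}\Bigr)\le D^*(\eps)\le O\bigl(\sqrt{n\eps\log n}\bigr).
\end{align}
The lower bound shows that no fixed polynomial number of samples or queries suffices to implement the eraser of \citet[Theorem~B.1]{sato2023} for all schemes. It also shows how much their assumption of zero false positives matters: a false positive rate of $e^{-\Omega(\eps/\log n)}$ raises the attainable cost of erasure from $\eps$ to about $\sqrt{n\eps}$. The upper bound shows that, on this source, a watermark with an open detector can survive a constant fraction of edits only if its own budget is $\Omega(n/\log n)$.

\section{Related Work}

\textbf{Detector access.} Sensitivity attacks go back to \citet{cox1997} and were extended to general smooth detectors by \citet{comesana2006}. Randomized detectors were proposed as a countermeasure \citep{venkatesan2005}. \citet{hopper2007} gave cryptographic definitions and showed how to strengthen schemes that are assumed to meet weaker ones. \citet{pang2024} and \citet{milis2026} study detector-guided attacks on LLM watermarks experimentally, and the latter defend by withholding part of the key from the public detector.

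Pseudorandom codes \citep{christ2024} can be made secure against decoding queries \citep{alrabiah2025}, and \citet{lee2026} obtain such security for diffusion latents. These results have advantages over ours: they tolerate a constant rate of corruption and need no advance bound on the number of queries. They rely on computational assumptions and on control of the generation process, so they do not bound the distance to a given original. Theorem~\ref{thm:erase} shows that their radius is out of reach for post-hoc schemes with small budgets. Retrieval \citep{krishna2023} avoids the problem by storing every issued text, which a stateless scheme cannot do.

\textbf{Impossibility results.} Our question comes from \citet{sato2023}, who also suggested that giving up some detection accuracy might make erasure harder. \citet{zhang2024} erase watermarks by a random walk that preserves quality but need not stay close to the text. \citet{francati2025} determine the largest tolerable rate of symbol corruption when the encoder has no edit budget. In adversarial learning, \citet{etesami2020} sharpen the attack of \citet{mahloujifar2019} and prove query lower bounds for nonadaptive attacks and for attacks whose queries stay near the input. Our lower bound has neither restriction. \citet{garg2020} separate efficient from unbounded attackers on a distribution built from signatures and codes, whereas our distribution is given.

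\textbf{Ingredients.} Zones are locality-sensitive filters \citep{becker2016}, and probes locate tokens by min-wise hashing \citep{broder1997}. Red and green tokens are due to \citet{kirchenbauer2023}. Our step resembles a single match of the tournament sampling of \citet{dathathri2024}, who also skip repeated contexts. Large random families of small regions appear in adaptive lower bounds for property testing \citep{belovs2016}, and keys that grow with a query bound appear in \citet{naor2015}. What is new here is the detector that counts missing passes, so that writing a pass hides its zone, and the analysis for dependent text.

\section{Conclusion}

We proposed \ZM\ and proved that a post-hoc text watermark can be polynomially more costly to erase than to add, even when both of its functions are open to queries. With a matching eraser, this determines the optimal cost of erasure on i.i.d.\ text as $\sqrt{n\eps}$ up to logarithmic factors. Two questions remain open. One is whether a computational assumption can make the running time independent of the query bound. The other is whether the upper bound holds for every editable distribution.

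\begin{thebibliography}{99}\small
\bibitem[Alrabiah et~al.(2025)]{alrabiah2025} O.~Alrabiah, P.~Ananth, M.~Christ, Y.~Dodis, and S.~Gunn. Ideal pseudorandom codes. In \emph{STOC}, 2025.
\bibitem[Becker et~al.(2016)]{becker2016} A.~Becker, L.~Ducas, N.~Gama, and T.~Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In \emph{SODA}, 2016.
\bibitem[Belovs and Blais(2016)]{belovs2016} A.~Belovs and E.~Blais. A polynomial lower bound for testing monotonicity. In \emph{STOC}, 2016.
\bibitem[Broder(1997)]{broder1997} A.~Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem[Christ and Gunn(2024)]{christ2024} M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. In \emph{CRYPTO}, 2024.
\bibitem[Comesa\~na et~al.(2006)]{comesana2006} P.~Comesa\~na, L.~P\'erez-Freire, and F.~P\'erez-Gonz\'alez. Blind Newton sensitivity attack. \emph{IEE Proceedings -- Information Security}, 2006.
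\bibitem[Cox and Linnartz(1997)]{cox1997} I.~Cox and J.-P.~Linnartz. Public watermarks and resistance to tampering. In \emph{ICIP}, 1997.
\bibitem[Dathathri et~al.(2024)]{dathathri2024} S.~Dathathri et~al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 2024.
\bibitem[Etesami et~al.(2020)]{etesami2020} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020.
\bibitem[Francati et~al.(2025)]{francati2025} D.~Francati, Y.~N.~Goonatilake, S.~V.~Pawar, D.~Venturi, and G.~Ateniese. The coding limits of robust watermarking for generative models. arXiv:2509.10577, 2025.
\bibitem[Garg et~al.(2020)]{garg2020} S.~Garg, S.~Jha, S.~Mahloujifar, and M.~Mahmoody. Adversarially robust learning could leverage computational hardness. In \emph{ALT}, 2020.
\bibitem[Hopper et~al.(2007)]{hopper2007} N.~Hopper, D.~Molnar, and D.~Wagner. From weak to strong watermarking. In \emph{TCC}, 2007.
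\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer2023} J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein. A watermark for large language models. In \emph{ICML}, 2023.
\bibitem[Krishna et~al.(2023)]{krishna2023} K.~Krishna, Y.~Song, M.~Karpinska, J.~Wieting, and M.~Iyyer. Paraphrasing evades detectors of AI-generated text, but retrieval is an effective defense. In \emph{NeurIPS}, 2023.
\bibitem[Kuditipudi et~al.(2024)]{kuditipudi2024} R.~Kuditipudi, J.~Thickstun, T.~Hashimoto, and P.~Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.
\bibitem[Lee and Chang(2026)]{lee2026} D.~Z.~Lee and E.-C.~Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318, 2026.
\bibitem[Mahloujifar and Mahmoody(2019)]{mahloujifar2019} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? In \emph{ALT}, 2019.
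\bibitem[Milis et~al.(2026)]{milis2026} G.~Milis, T.~Sander, T.~Sou\v{c}ek, H.~Huang, and P.~Fernandez. Could LLM watermark detection be public? arXiv:2610.12106, 2026.
\bibitem[Naor and Yogev(2015)]{naor2015} M.~Naor and E.~Yogev. Bloom filters in adversarial environments. In \emph{CRYPTO}, 2015.
\bibitem[Pang et~al.(2024)]{pang2024} Q.~Pang, S.~Hu, W.~Zheng, and V.~Smith. No free lunch in LLM watermarking: Trade-offs in watermarking design choices. In \emph{NeurIPS}, 2024.
\bibitem[Sato et~al.(2023)]{sato2023} R.~Sato, Y.~Takezawa, H.~Bao, K.~Niwa, and M.~Yamada. Embarrassingly simple text watermarks. arXiv:2310.08920, 2023.
\bibitem[Venkatesan and Jakubowski(2005)]{venkatesan2005} R.~Venkatesan and M.~Jakubowski. Randomized detection for spread-spectrum watermarking: Defending against sensitivity and other attacks. In \emph{ICASSP}, 2005.
\bibitem[Zhang et~al.(2024)]{zhang2024} H.~Zhang, B.~Edelman, D.~Francati, D.~Venturi, G.~Ateniese, and B.~Barak. Watermarks in the sand: Impossibility of strong watermarking for language models. In \emph{ICML}, 2024.
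\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Constants and Basic Estimates}

Put
\begin{align}
r=\lceil\mu/8\rceil,\qquad t'=t-2g,\qquad L=\frac{\beta n}{64hDt^2}.
\end{align}
Note that $\lambda>1$, $t\ge3$ and $t'\ge t/2$. Take $C$ large enough that $C\lambda\ge\max(2000m,\,m/\gamma)$. Then $m=\Theta(\lambda)$, $t^2=\Theta(\lambda)$ and $\mu=\Theta(\eps/\lambda)$, where the implied constants depend only on $\beta$. The assumption on $\eps$ gives $\eps\le D\le c^2n/(h\lambda^3)$. Both $L$ and $\mu L/(D\lambda)$ are therefore $\Omega(c^{-2})$. We take $c$ small enough that
\begin{gather}
\mu\ge24c\eps/\lambda,\qquad 2D\le n,\qquad 16h\eps/(\beta n)\le b/2, \label{eq:par1}\\
L\ge2\log(1200e/\gamma),\qquad \gamma L\ge4,\qquad \gamma\mu L\ge24D\lambda. \label{eq:par2}
\end{gather}
The false positive bound in the theorem now follows from Proposition~\ref{prop:fp}.

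Let $\varphi$ be the standard Gaussian density. Integrating the standard inequalities $u\le\varphi(u)/\tail(u)\le u+1$, valid for $u\ge0$, gives
\begin{align}
e^{(v^2-u^2)/2}\le\tail(u)/\tail(v)\le e^{(v+1)(v-u)}\qquad(0\le u\le v). \label{eq:gauss}
\end{align}
We also have $\tail(t)\ge\varphi(t)/(t+1)\ge e^{-t^2}$. Since $N\tail(t)\le2\mu$ and $3\mu\le n\le e^{t^2}$,
\begin{align}
N\tail(t-3g)\le2e^4\mu\le110\mu,\qquad N+1\le3\mu e^{t^2}\le e^{2t^2}=e^{m/\gamma}. \label{eq:N}
\end{align}
In particular, $N\le(nqQ)^C$.

We use two counting facts. A binomial variable with mean at most $\bar u$ is at least $u>0$ with probability at most $(e\bar u/u)^u$. For $R\le n$, at most $(6nq)^R$ texts lie within $R$ edits of a text of length $n$.

For two texts, let
\begin{align}
\rho(y,z)=\frac{|F(y)\cap F(z)|}{|F(y)\cup F(z)|},\qquad \kappa(y,z)=\frac{|F(y)\cap F(z)|}{\sqrt{|F(y)|\,|F(z)|}}.
\end{align}
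The correlation of $H_a(y)$ and $H_a(z)$ is $\kappa(y,z)$.

\begin{lemma}\label{lem:feat}
\textup{(a)} $\rho\le\kappa\le\sqrt\rho$.
\textup{(b)} A random probe reads the same pair in $y$ and $z$ with probability at least $\rho(y,z)$.
\textup{(c)} If $y$ is flexible, then $1-\rho(y,z)\le8h\,d(y,z)/(\beta n)$.
\end{lemma}

\begin{proof}
For finite sets, $|F\cap F'|\,|F\cup F'|\le|F|\,|F'|\le|F\cup F'|^2$, which gives (a).

The probe reads the same pair whenever the first context of $\mathcal C(y)\cup\mathcal C(z)$ belongs to a common pair. This has probability $|F(y)\cap F(z)|/|\mathcal C(y)\cup\mathcal C(z)|\ge\rho(y,z)$, which gives (b).

For (c), list the pairs (context, token) of all positions in order. The set $F$ keeps the first entry for each context. One edit replaces a run of at most $h+1$ entries by another such run. It thus affects at most $2(h+1)$ contexts and changes $F$ by at most $4(h+1)\le8h$ elements. A flexible text has $|F(y)|\ge\beta n$, and (c) follows.
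\end{proof}

\subsection{Few Zones Can Be Entered}

We say that zone $a$ \emph{jumps} between $x$ and $z$ if
\begin{align}
|H_a(x)-H_a(z)|>g\qquad\text{and}\qquad\max(H_a(x),H_a(z))\ge t'.
\end{align}

\begin{lemma}\label{lem:reg}
Fix a flexible $x$. With probability at least $1-3e^{-\mu}$ over the key, all of the following hold.
\begin{itemize}
\item[\textup{(R1)}] At most $M$ zones have $H_a(x)\ge t-3g$.
\item[\textup{(R2)}] At most $\mu/8$ zones have $H_a(x)\ge t-g$ and $S_a(x)\ge\frac12+b$.
\item[\textup{(R3)}] For every $z$ with $d(x,z)\le2D$, at most $\gamma\mu$ zones jump between $x$ and $z$.
\end{itemize}
\end{lemma}

\begin{proof}
By Eqs.~\ref{eq:theta} and~\ref{eq:N}, (R1) fails with probability at most $(110e/1000)^M\le e^{-\mu}$, and (R2) fails with probability at most $(880e\vartheta)^{\mu/8}\le e^{-\mu}$.

For (R3), fix $z$ and $a$, and let $H_\pm=(H_a(x)\pm H_a(z))/2$. These are independent centered Gaussians. The variance of $H_+$ is at most $1$. By Lemma~\ref{lem:feat}, the variance of $H_-$ is
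\begin{align}
\frac{1-\kappa(x,z)}2\le\frac{8hD}{\beta n}=\frac1{8t^2L}.
\end{align}
A jump means that $|H_-|>g/2$ and $H_+\ge t'-|H_-|$. For every $v\ge0$,
\begin{align}
\Pr[H_+\ge t'-v]\le2\tail(t')e^{2tv}.
\end{align}
For $v\le t'$ this follows from Eq.~\ref{eq:gauss}. For $v>t'$, the same equation shows that the right side is at least $2\tail(0)=1$. Since $4tL\ge2t$,
\begin{align}
\mathbb E\bigl[e^{2t|H_-|}\,\mathbf 1[|H_-|>g/2]\bigr]\le e^{-(4tL-2t)g/2}\,\mathbb E\bigl[e^{4tL|H_-|}\bigr]\le e^{1-2L}\cdot2e^{L}.
\end{align}
The expected number of jumps is therefore at most $4eN\tail(t')e^{-L}\le1200\mu e^{-L}$. The zones are independent, so at least $\gamma\mu$ of them jump with probability at most
\begin{align}
(1200e^{1-L}/\gamma)^{\gamma\mu}\le e^{-\gamma\mu L/2}.
\end{align}
There are at most $(6nq)^{2D}\le e^{6D\lambda}$ choices of $z$. By Eq.~\ref{eq:par2}, (R3) fails with probability at most $e^{-\gamma\mu L/4}\le e^{-\mu}$.
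\end{proof}

Let $\mathcal R$ be the event that $X$ is flexible and (R1)--(R3) hold for $x=X$. Then $\Pr[\mathcal R^c]\le\xi+3e^{-\mu}$. On $\mathcal R$, the set $I$ used to watermark $X$ equals $U(X)$, by (R1).

\subsection{Most Passes Are Written Successfully}

We call pass $a$ \emph{strong} in $y$ if $S_a(y)\ge\frac12+2b$.

\begin{lemma}\label{lem:strong}
The probability that at least $r$ passes indexed by $I$ are not strong in $Y$ is at most $2e^{-\mu}+2(\eps+1)\xi$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:free}, it suffices to prove half of this bound for the free run, given $I$. Let $y_0,\dots,y_T$ be its texts and $\omega_1,\dots,\omega_T$ its probes, where $T=m|I|\le\eps$. Each $y_s$ has distribution $p$, so all are flexible except with probability $(\eps+1)\xi$. Fix $B\subseteq I$ with $|B|=r$. The sums below run over the $rm$ steps that belong to $B$.

Let $G_s$ indicate that $\omega_s$ is green in $y_s$ or that $y_{s-1}$ is not flexible. By Lemma~\ref{lem:step}(c), $G_s=1$ has conditional probability at least $\frac12+4b$ given the past. The Azuma--Hoeffding inequality gives
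\begin{align}
\Pr\Bigl[\sum G_s\le(\tfrac12+3b)rm\Bigr]\le e^{-2b^2rm}. \label{eq:green}
\end{align}

Later steps may spoil a probe. Let $V_s$ indicate that $y_s$ is flexible and that $\omega_s$ reads different pairs in $y_s$ and $y_T$. Let $\mathcal F_s$ be generated by $y_s,\dots,y_T$ and $\omega_{s+1},\dots,\omega_T$. By the Markov property, the distribution of $\omega_s$ given $\mathcal F_s$ is its distribution given $y_s$. By Bayes' rule and Lemma~\ref{lem:step}(a), its density with respect to a random probe is $\sum_yp(y)P_\omega(y,y_s)/p(y_s)\le2$. Since $d(y_s,y_T)\le\eps$, Lemma~\ref{lem:feat} and Eq.~\ref{eq:par1} give
\begin{align}
\Pr[V_s=1\mid\mathcal F_s]\le16h\eps/(\beta n)\le b/2.
\end{align}
The variables $V_{s+1},\dots,V_T$ are $\mathcal F_s$-measurable. Applying the Azuma--Hoeffding inequality in reverse time, we get
\begin{align}
\Pr\Bigl[\sum V_s\ge brm\Bigr]\le e^{-b^2rm/2}. \label{eq:spoil}
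\end{align}

Suppose that all texts are flexible and that neither of the events in Eqs.~\ref{eq:green} and~\ref{eq:spoil} occurs. Then more than $(\frac12+2b)rm$ probes of $B$ are green in $y_T$, so some pass in $B$ is strong. There are at most $2^M$ sets $B$. Since $b^2m\ge10^5$ and $r\ge\mu/8$, the union bound contributes at most $2^{M+1}e^{-6250\mu}\le e^{-\mu}$.
\end{proof}

\subsection{Few Passes Can Be Found}

For a text $y$, define the key-dependent sets
\begin{align}
J(y)=\{a:H_a(y)\ge t'\},\qquad W(y)=\{a\in J(y):\text{pass $a$ is strong in }y\}.
\end{align}
We may assume that the eraser makes exactly $Q$ calls. Let $z_1,\dots,z_Q$ be their inputs, and let $z_{Q+1}$ be its output. We say that the eraser \emph{finds} a zone if one of these $Q+1$ texts exposes it. We first study an input that is independent of the key.

\begin{lemma}\label{lem:null}
Fix a text $y$, draw a random key, and run a $Q$-query eraser on $y$. The probability that $|W(y)|\le2M$ and that the eraser finds at least $r$ zones of $W(y)$ is at most $e^{-2mM}$.
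\end{lemma}

\begin{proof}
\emph{One text.} We claim that for every fixed $z$ and $a$,
\begin{align}
\Pr[z\text{ exposes }a\mid a\in W(y)]\le e^{-\Lambda m}. \label{eq:one}
\end{align}
The zone and its pass remain independent under this conditioning.

Suppose that $\rho(y,z)\ge1-\alpha$. Whether a probe is green in $y$ is a fair bit independent of its ordering. The $m$ orderings of the pass are therefore still independent and uniform. Exposure requires more than $bm$ probes to read different pairs in $y$ and $z$. By Lemma~\ref{lem:feat}(b), this has probability at most $2^m\alpha^{bm}\le e^{-\Lambda m}$.

Suppose instead that $\rho(y,z)<1-\alpha$. Then $\kappa=\kappa(y,z)\le1-\alpha/2$ by Lemma~\ref{lem:feat}(a). Exposure requires $H_a(y)+H_a(z)\ge2t'$. By Eq.~\ref{eq:gauss}, its conditional probability is at most
\begin{align}
\frac{\tail\bigl(t'\sqrt{2/(1+\kappa)}\bigr)}{\tail(t')}\le\exp\Bigl(-\frac{t'^2(1-\kappa)}{2(1+\kappa)}\Bigr)\le e^{-\alpha t^2/32}=e^{-\Lambda m}.
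\end{align}
This proves Eq.~\ref{eq:one}.

\emph{Adaptive calls.} Fix the coins of the eraser and a separate random tape for each call. Condition on $W(y)=W$, where $|W|\le2M$. The parts $k_a$ remain independent. Fix $B\subseteq W$ with $|B|=r$ and a map $\tau\colon B\to\{1,\dots,Q+1\}$, and condition also on the parts outside $B$. Let $\mathcal E_{B,\tau}$ be the event that, for each $a\in B$, the first text that exposes $a$ is $z_{\tau(a)}$.

Consider a modified run in which call $j$ is answered after deleting from the key all parts $a\in B$ with $\tau(a)>j$. The parameters are unchanged. Let $\tilde z_1,\dots,\tilde z_{Q+1}$ be the texts of this run. Deleting a zone that the input does not expose leaves the answer of either algorithm unchanged. By induction on $j$, the two runs therefore coincide on $\mathcal E_{B,\tau}$. On that event, $\tilde z_{\tau(a)}$ exposes $a$ for every $a\in B$.

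In the modified run, $\tilde z_{\tau(a)}$ is a function of the parts $k_{a'}$ with $a'\in B$ and $\tau(a')<\tau(a)$. Reveal the parts of $B$ in nondecreasing order of $\tau$ and apply Eq.~\ref{eq:one} to each. This gives $\Pr[\mathcal E_{B,\tau}\mid W(y)=W]\le e^{-\Lambda mr}$.

There are at most $4^M(Q+1)^r$ pairs $(B,\tau)$. Since $Q+1\le e^m$ and $r\ge M/8000$, the total probability is at most
\begin{align*}
4^Me^{-(\Lambda-1)mM/8000}\le e^{-2mM}. &\qedhere
\end{align*}
\end{proof}

The next lemma transfers this bound to the watermarked text.

\begin{lemma}\label{lem:dom}
For every key $k$ and every $y\in\Sigma^n$,
\begin{align}
\Pr[Y=y,\ \mathcal R\mid k]\le e^{mM}\,p(y)\,\mathbf 1[|J(y)|\le2M].
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\mathcal R$ holds. Since $d(X,Y)\le\eps\le D$, (R3) applies to $Y$. A zone in $J(Y)$ either has $H_a(X)\ge t-3g$ or jumps between $X$ and $Y$. Every zone in $I\setminus J(Y)$ jumps. Hence
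\begin{align}
|J(Y)|\le M+\gamma\mu\le2M,\qquad|I\setminus J(Y)|\le\gamma\mu. \label{eq:IJ}
\end{align}

Now fix $k$ and $y$ with $|J(y)|\le2M$. By Eqs.~\ref{eq:N} and~\ref{eq:IJ}, on the event $\{Y=y\}\cap\mathcal R$ the set $I$ belongs to a fixed family of at most $4^M(N+1)^{\gamma\mu}\le4^Me^{m\mu}$ sets, each of size at most $M$.

For a set $I'$ in this family, $\Pr[Y=y,\ I=I'\mid k]$ is at most the probability that the loop, run with the fixed set $I'$ on $X\sim p$, ends at $y$. This loop is a fixed sequence of at most $mM$ kernels $P_\omega$. By Lemma~\ref{lem:step}(a), that probability is at most $2^{mM}p(y)$. Finally, $4^Me^{m\mu}2^{mM}\le e^{mM}$, because $\mu=M/1000$ and $m\ge5$.
\end{proof}

Let $\phi(y,k)$ be the probability that the eraser, on input $y$ and with key $k$, finds at least $r$ zones of $W(y)$. Given $Y$ and $k$, its run is independent of $X$. Since $W(y)\subseteq J(y)$, Lemmas~\ref{lem:dom} and~\ref{lem:null} give
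\begin{align}
\Pr[\mathcal R\text{ holds and at least $r$ zones of $W(Y)$ are found}]
&=\mathbb E_k\sum_y\Pr[Y=y,\ \mathcal R\mid k]\,\phi(y,k)\notag\\
&\le e^{mM}\sum_yp(y)\,\mathbb E_k\bigl[\mathbf 1[|W(y)|\le2M]\,\phi(y,k)\bigr]\notag\\
&\le e^{-mM}\le e^{-\mu}. \label{eq:found}
\end{align}

\subsection{Counting the Violated Zones}

By Lemma~\ref{lem:reg}, Lemma~\ref{lem:strong} and Eq.~\ref{eq:found}, the following three statements hold except with probability $6e^{-\mu}+(2\eps+3)\xi\le6e^{-c\eps/\lambda}+3\eps\xi$. The event $\mathcal R$ occurs. At most $r-1$ passes indexed by $I$ are not strong in $Y$. At most $r-1$ zones of $W(Y)$ are found.

Assume these statements, and suppose that $d(Y,Z)\le D$. Then $d(X,Z)\le2D$. Every zone $a$ violated by $Z$ falls into one of five cases.
\begin{enumerate}
\item $H_a(X)<t-g$. Then $a$ jumps between $X$ and $Z$. By (R3), there are at most $\gamma\mu$ such zones.
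\item $H_a(X)\ge t-g$ and $a\notin I$. Then $X$ carries pass $a$. By (R2), there are at most $\mu/8$ such zones.
\item $a\in I\setminus J(Y)$. By Eq.~\ref{eq:IJ}, there are at most $\gamma\mu$ such zones.
\item $a\in I$ and pass $a$ is not strong in $Y$. There are at most $r-1\le\mu/8$ such zones.
\item $a\in W(Y)$. Since $Z$ exposes $a$, the eraser has found it. There are at most $r-1\le\mu/8$ such zones.
\end{enumerate}
The total is at most $(\frac38+2\gamma)\mu\le\mu/2$. Hence $\Det_k(Z)=\True$, and the eraser does not win. \qed

\section{Proof of Theorem~\ref{thm:erase}}\label{app:erase}

\begin{proof}
Fix the key $k$. For a prefix $u$, let $\psi(u)$ be the probability that the detector flags $u$ after it is completed to length $n$ with independent tokens from $\nu$. For the empty prefix, $\psi$ equals the false positive rate $\delta_k$ of this key. Put $\theta=\eta/(4\sqrt{2n\Gamma})$.

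\emph{The eraser.} Truncate or pad $Y$ to a text $Y'$ of length $n$. This takes at most $\eps$ edits. Then build a text $z$ from left to right. In round $i$, estimate $\psi(z_{<i}\sigma)$ for every token $\sigma$ by an average $\hat\psi_\sigma$ over $\lceil32n^2\eta^{-2}\log(8nq/\eta)\rceil$ detector calls, and set
\begin{align}
\Delta_i(\sigma)=\hat\psi_\sigma-\sum_{\sigma'}\nu(\sigma')\hat\psi_{\sigma'}.
\end{align}
Call the round \emph{active} if $\min_\sigma\Delta_i(\sigma)\le-\theta$ or $\Delta_i(Y'_i)\ge\theta$. In an active round, let $z_i$ minimize $\Delta_i$. Otherwise, let $z_i=Y'_i$. Let $T$ be the number of active rounds. Output $Z=z$ if $T\le2/\theta$, and $Z=Y$ otherwise. The bounds on the distance, the time and the number of calls hold by construction.

\emph{A pathwise bound.} Let $\zeta_i=0$ if $\min_\sigma\Delta_i(\sigma)\le-\theta$, and let $\zeta_i=\min(\Delta_i(Y'_i),\theta)$ otherwise. Then $|\zeta_i|\le\theta$. Since $\Delta_i$ has mean zero under $\nu$, its minimum is at most zero. In every case, therefore,
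\begin{align}
\Delta_i(z_i)\le\zeta_i-\theta\,\mathbf 1[\text{round $i$ is active}].
\end{align}
Whatever $Y'$ is, Hoeffding's inequality shows that all $nq$ estimates have error at most $\eta/(8n)$, except with probability $\eta/4$. When they do, $\psi(z_{\le i})-\psi(z_{<i})\le\Delta_i(z_i)+\eta/(4n)$. Summing over $i$ gives
\begin{align}
\psi(z)\le\delta_k+\frac\eta4+\sum_{i=1}^n\zeta_i-\theta T. \label{eq:path}
\end{align}

\emph{Change of measure.} Suppose first that $Y'$ is replaced by an independent sample of $p$. Then $Y'_i$ is independent of the earlier rounds and of $\Delta_i$, so $\zeta_i$ has nonpositive conditional mean. By Azuma's inequality, the event $\sum_i\zeta_i\ge\theta\sqrt{2n\Gamma}=\eta/4$ has probability at most $e^{-\Gamma}$.

The actual $Y'$ is within $2\eps$ edits of $X$. Two texts $x,y\in\Sigma^n$ within this distance have a common subsequence of length at least $n-2\eps$, so $p(x)\le\nu_{\min}^{-2\eps}p(y)$. Hence
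\begin{align}
\Pr[Y'=y\mid k]\le\sum_{x:\,d(x,y)\le2\eps}p(x)\le(6nq/\nu_{\min})^{2\eps}p(y)=\frac\eta4e^{\Gamma}p(y).
\end{align}
For the actual $Y'$, the event $\sum_i\zeta_i\ge\eta/4$ thus has probability at most $\eta/4$.

Except with probability $\eta/2$, Eq.~\ref{eq:path} now gives $0\le\psi(z)\le\delta_k+\eta/2-\theta T$. Then $T\le2/\theta$, so $Z=z$, and $Z$ is flagged with probability at most $\delta_k+\eta/2$. It follows that $\Pr[\Det_k(Z)=\True\mid k]\le\delta_k+\eta$. Averaging over $k$ completes the proof.
\end{proof}

\end{document}
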